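# Streaming low-rank approximation in every tree tensor network format from a single sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms for tree tensor networks need the tree before they see the data, although the tree determines whether the data have low rank. We show that the tree can be chosen afterwards. For a storage budget $m$, we take at most $m(n_1+\dots+n_d)$ rank-one measurements of a tensor of size $n_1\times\dots\times n_d$. They depend neither on a tree nor on ranks. Given any tree on which the tensor has a representation with at most $m$ parameters, we recover the tensor with probability one in time polynomial in $m$. The tensor need not be generic. If no tree is given, the best binary tree can be computed from the same sketch in time $3^d\,\mathrm{poly}(m)$. For arbitrary tensors we prove a relative error bound that holds for all trees simultaneously. Its constant is exponentially large, but a refinement step reduces it to $1+\varepsilon$ to first order. A second sketch, of size $(dnr)^{O(\sqrt d)}$ for mode sizes $n$ and ranks $r$, attains the $O(\sqrt d)$ constant of the hierarchical SVD on all binary trees at once.

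## 1. Introduction

Tree tensor networks (TTNs) include the Tucker, tensor-train and hierarchical Tucker formats. Their efficiency depends on the tree. A tensor of order $d$ can have ranks at most two on one tree and ranks exponential in $d$ on another. There are therefore methods that adapt the tree to the tensor, such as [1, 2], and they rely on repeated access to it.

In the streaming setting the tensor arrives as a sum of updates, each of which is seen once, and only a linear sketch is kept. The generalized Nyström method [3] has been extended in this setting to the Tucker format [4] and to tensor trains [5]. Bucci and Verzella [6] extended it to any prescribed tree with their tree tensor network Nyström method (TTNN). Other work gives sharper bounds or cheaper dimension reduction maps (DRMs) for a prescribed format [7, 8, 9, 10].

All these methods sketch the matricizations of one tree. The user must commit to that tree before seeing the data, and a bad choice cannot be repaired once the stream has passed. Keeping the TTNN sketches of all binary trees takes about $3^d$ of them, and no short list of trees is a substitute (Proposition 3.2).

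Two known constructions ignore the tree. Dense Gaussian measurements embed every low-rank format [11], but no polynomial-time decoder is known for a near-minimal number of them. Rank concentration in algebraic complexity [12] shows that a tensor train of rank $r$, in any ordering of the modes, is controlled by its derivatives of order $O(\log r)$ at a suitable point. There are $(dn)^{O(\log r)}$ such derivatives, where $n$ is the largest mode size.

This paper gives a sketch of polynomial size that serves all trees, together with a polynomial-time recovery. To our knowledge it is the first. The sketch is a degenerate TTNN sketch: that of a single chain, with wide left DRMs and right DRMs of *one* column. The Nyström formula would extract only a rank-one tensor from it. Our recovery, which we call *tangent lifting*, restores the modes one at a time. It uses the fact that every slice of a tensor is tangent, on every tree, to the fixed-rank manifold through a random combination of the slices. Each new mode therefore costs a small linear system.

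Restoring one variable at a time from a random base point goes back to Zippel's sparse interpolation [13]. For matrices, the tangency is a classical property of spaces of bounded rank [14]. Our main technical tool is a quantitative form of it that does not depend on the singular values. It yields an error bound for arbitrary tensors, with no assumption on spectral gaps.

The constant in this bound is $m^{O(d)}$ for Gaussian DRMs and $2^{O(d^2)}m^{O(d)}$ for Khatri–Rao DRMs. The Gaussian bound of [6] for one tree is also exponential in $d$, with a much smaller base. Our constants cost only a polynomial increase of the ranks when the best error decays exponentially in a power of the rank. For general tensors we obtain the constant $O(\sqrt d)$ from a sketch of subexponential size. We do not obtain polynomial size and a polynomial constant together.

Section 2 develops the matrix results, and Section 3 recalls the TTN format and its tangent spaces. Section 4 presents the algorithm and proves exact recovery. Section 5 shows how to find the tree. Section 6 contains the error analysis, first deterministic and then probabilistic. Section 7 treats the larger sketch, and Section 8 concludes.

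## 2. Randomized matrix tools

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Gaussian always means real with independent standard normal entries.

Several random variables below have heavy tails, so we work with fractional moments. We use the subadditivity of $x\mapsto x^\alpha$ for $0<\alpha\le1$, and Hölder's inequality in the form

$$\mathbb E\,(ab)^{1/2}\le(\mathbb E\,a^2)^{1/4}\,(\mathbb E\,b^{2/3})^{3/4},\qquad a,b\ge0. \tag{2.1}$$

**Lemma 2.1.** *If $g$ is a Gaussian scalar and $\omega\in\mathbb C$, then $\mathbb E|g-\omega|^{-2/3}\le3$. If $g$ is a Gaussian vector and $M\ne0$ is a matrix, then $\mathbb E\|Mg\|^2=\|M\|^2$ and $\mathbb E\|Mg\|^{-2/3}\le3\|M\|^{-2/3}$.*

*Proof.* We may take $\omega$ real, since $|g-\omega|\ge|g-\operatorname{Re}\omega|$. The Gaussian density is below $0.4$, so the first expectation is at most $1+0.4\int_{-1}^1(|t|^{-2/3}-1)\,dt=2.6$.

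The ratio $\|Mg\|^2/\|M\|^2$ is a convex combination of squared Gaussian scalars. Its mean is one, and convexity of $x^{-1/3}$ gives the last claim. ∎

**Definition 2.2.** For $\kappa\ge1$, a random vector $w$ is *$\kappa$-admissible* if $\mathbb E\langle w,x\rangle^2=1$ and $\mathbb E|\langle w,x\rangle|^{-2/3}\le\kappa$ for every unit vector $x$.

A Gaussian vector is $3$-admissible. Applying Lemma 2.1 to one factor at a time shows that a Kronecker product of at most $d$ independent Gaussian vectors is $3^d$-admissible. A matrix with independent columns of the latter kind is a *Khatri–Rao DRM*. An admissible vector almost surely avoids any fixed proper subspace.

**Lemma 2.3 (interpolation).** *Let $V$ be a fixed subspace of dimension $p$, and let $w_1,\dots,w_p$ be independent and $\kappa$-admissible. Almost surely, every $x$ has a unique interpolant $Jx\in V$ with $\langle w_k,Jx\rangle=\langle w_k,x\rangle$ for all $k$. For fixed $x$,*

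$$\mathbb E\|Jx\|^{1/2}\le p\kappa\,\|x\|^{1/2}.$$

*Proof.* Almost surely each $w_k$ lowers the dimension of the common kernel in $V$ by one. This gives existence and uniqueness.

Let $\nu_k\in V$ be a unit vector orthogonal to all $w_l$ with $l\ne k$, chosen independently of $w_k$. Then

$$Jx=\sum_{k=1}^p\frac{\langle w_k,x\rangle}{\langle w_k,\nu_k\rangle}\,\nu_k .$$

Apply subadditivity, and then (2.1) to each term. ∎

For matrices $A$ and $B$ of the same size, define

$$\mu(A,B)=\inf\{\|L\|_2+\|R\|_2:\ B=LA+AR\},$$

with $\inf\emptyset=\infty$. It is finite exactly when $B$ is tangent at $A$ to the matrices of the same rank as $A$.

Suppose $\mu(A,B)<\infty$. Let $\widehat A$ be any matrix of the same size, and let $\widehat P$ and $\widehat Q$ be the orthogonal projectors onto its column and row spaces. Then

$$\|(\mathrm{Id}-\widehat P)\,B\,(\mathrm{Id}-\widehat Q)\|\le\mu(A,B)\,\|A-\widehat A\|. \tag{2.2}$$

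Indeed, $(\mathrm{Id}-\widehat P)(L\widehat A+\widehat AR)(\mathrm{Id}-\widehat Q)=0$, so on the left we may replace $B$ by $L(A-\widehat A)+(A-\widehat A)R$.

In general $\mu(A,B)$ can be as large as $\|B\|_2$ divided by the least nonzero singular value of $A$. At a random point of a pencil it is controlled by the rank alone.

**Lemma 2.4 (random point of a pencil).** *Suppose that $A(\zeta)=A_0+\zeta B$ has rank at most $r$ for every real $\zeta$. For a Gaussian scalar $g$,*

$$\mathbb E\,\mu(A(g),B)^{2/3}\le16r^3 .$$

*Proof.* Let $\rho\le r$ be the maximal rank in the pencil, which $A(g)$ attains almost surely. If $\rho=0$, then $B=0$, so assume $\rho\ge1$. Let $C_k(\zeta)$ be the matrix of $k\times k$ minors of $A(\zeta)$. It is a polynomial of degree at most $k$ in $\zeta$. Put

$$\theta_0=0,\qquad\theta_k=\frac{\|C_k'(g)\|_2}{\|C_k(g)\|_2}\quad(1\le k\le\rho).$$

We first bound the moments of $\theta_k$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the span of the coefficients of $C_k$, with the spectral norm. This gives $C_k(\zeta)=\sum_ip_i(\zeta)M_i$ with at most $k+1$ terms. Here $\|M_i\|_2=1$, each $p_i$ is a nonzero polynomial of degree at most $k$, and $|p_i(\zeta)|\le\|C_k(\zeta)\|_2$. Hence

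$$\theta_k\le\sum_i\frac{|p_i'(g)|}{|p_i(g)|}\le\sum_i\ \sum_{\omega:\,p_i(\omega)=0}\frac1{|g-\omega|},$$

where complex roots are counted with multiplicity. By Lemma 2.1,

$$\mathbb E\,\theta_k^{2/3}\le3k(k+1). \tag{2.3}$$

We next bound $\mu$ by the $\theta_k$. Both are invariant under orthogonal changes of basis. So fix $g$ and assume that $A(g)=\Sigma$ is diagonal, with nonzero entries $\sigma_1\ge\dots\ge\sigma_\rho>0$. Then $\|C_k(g)\|_2=\sigma_1\cdots\sigma_k$. Let $B_{[k]}$ and $\Sigma_{[k]}$ be the submatrices with row and column indices at least $k$, and let $t_k=\sum_{l\le k}B_{ll}/\sigma_l$.

The leading $k\times k$ minor has derivative $\sigma_1\cdots\sigma_k\,t_k$ at $g$, so $|t_k|\le\theta_k$. For $i,j\ge k$, the minor with rows $1,\dots,k-1,i$ and columns $1,\dots,k-1,j$ has derivative

$$\sigma_1\cdots\sigma_{k-1}\,(B_{ij}+t_{k-1}\Sigma_{ij}).$$

These numbers form a submatrix of $C_k'(g)$. Therefore $\|B_{[k]}+t_{k-1}\Sigma_{[k]}\|_2\le\theta_k\sigma_k$, and

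$$\|B_{[k]}\|_2\le(\theta_k+\theta_{k-1})\,\sigma_k\qquad(1\le k\le\rho).$$

All minors of order $\rho+1$ vanish identically, so the same formula gives $B_{[\rho+1]}=0$.

Let $b_k^T$ be the first row of $B_{[k]}$, and let $c_k$ be its first column with the first entry set to zero. Pad both with zeros to full length. Then $B=\sum_{k\le\rho}(e_kb_k^T+c_ke_k^T)=\Sigma R+L\Sigma$, where

$$R=\sum_{k\le\rho}\sigma_k^{-1}e_kb_k^T,\qquad L=\sum_{k\le\rho}\sigma_k^{-1}c_ke_k^T .$$

Each of these has spectral norm at most $2\sum_k\theta_k$, so $\mu\le4\sum_k\theta_k$. By (2.3),

$$\mathbb E\,\mu^{2/3}\le4^{2/3}\rho(\rho+1)(\rho+2)\le16r^3. \qquad∎$$

The last lemma is a standard bound for sketched least squares (see [15]). We include the proof to fix the constant.

**Lemma 2.5.** *Let $U$ have at most $k$ orthonormal columns, and let $M$ be a matrix with the same number of rows. Let $t\ge1$ and $0<\eta\le1$, and let $G$ be Gaussian with $\ell\ge24kt/\eta$ rows. With probability at least $1-2e^{-t}$, the fit $\widehat M=U(GU)^\dagger GM$ satisfies*

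$$\|M-\widehat M\|^2\le(1+\eta)\,\|M-UU^TM\|^2 .$$

*Proof.* Put $M_\perp=M-UU^TM$. The matrices $GU$ and $GM_\perp$ are independent, and

$$\|M-\widehat M\|^2=\|M_\perp\|^2+\|(GU)^\dagger GM_\perp\|^2 .$$

Except with probability $e^{-t}$, the least singular value of $GU$ is at least $\sqrt\ell-\sqrt k-\sqrt{2t}\ge\sqrt\ell/2$ [16]. In that case $\|(GU)^\dagger\|^2\le4k/\ell$.

Given $GU$, the quantity $\|(GU)^\dagger GM_\perp\|$ has mean and Lipschitz constant at most $s=\|(GU)^\dagger\|\,\|M_\perp\|$. By Gaussian concentration it exceeds $(1+\sqrt{2t})s$ with probability at most $e^{-t}$. Finally, $(1+\sqrt{2t})^2\le6t$. ∎

## 3. Tree tensor networks

Let $D=\{1,\dots,d\}$ with $d\ge2$. The input is a tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ with all $n_i\ge2$. Put $n=\max_in_i$, $n_I=\prod_{i\in I}n_i$ and $N=n_D$. The matricization $\mathcal T^I$ has the modes in $I$ as row indices. Auxiliary tensors may have modes of size one.

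**Definition 3.1 (format).** An *index tree* is a family of nonempty subsets of $D$, called nodes, that contains the root $D$ and in which any two nodes are nested or disjoint. The children $c(I)$ of $I$ are the maximal nodes strictly inside it. The modes of $I$ that lie in no child form the set $o(I)$. The tree is *binary* if every node with at least two modes is the union of two children.

A *format* $F$ is an index tree with ranks $r_I\ge1$, where $r_D=1$. We set

$$\mathcal M_F=\{\mathcal X:\operatorname{rank}\mathcal X^I\le r_I\text{ for all nodes }I\},\qquad|F|=\sum_In_{o(I)}\,r_I\prod_{C\in c(I)}r_C ,$$

and $e_F(\mathcal T)=\min_{\mathcal X\in\mathcal M_F}\|\mathcal T-\mathcal X\|$.

The elements of $\mathcal M_F$ are the TTNs with one core per node, and $|F|$ is the total number of entries of the cores [6, 17].

A tree has fewer than $2d$ nodes. Recording the parent of each node and the node that owns each mode shows that there are at most $(2d)^{3d}$ trees. If $|F|\le m$, then $d$, $n$ and all ranks are at most $m$. Consequently

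$$\#\{F:|F|\le m\}\le(2d)^{3d}m^{2d}\le(8m^5)^d. \tag{3.1}$$

The following example shows why it is not enough to run TTNN on several trees.

**Proposition 3.2.** *Let $d\ge6$ be even, let all $n_i=2$, and put $t=\lfloor d/6\rfloor$. For every list of fewer than $e^{t/18}$ binary trees there is a tensor with two properties. It has tensor-train ranks at most $2$ in some ordering of the modes, and it has rank at least $2^{t/6}$ at some node of every listed tree.*

*Proof.* Choose a uniformly random perfect matching of $D$, and take the tensor product of $2\times2$ identity matrices over its pairs. The rank at $I$ is $2^k$, where $k$ is the number of pairs that $I$ separates. Listing the pairs consecutively gives ranks at most $2$.

Every binary tree has a node for which the smaller side $S$ of the cut has $d/3\le|S|\le d/2$. Reveal the partner of an unmatched element of $S$, and repeat this $t$ times. Each partner lies outside $S$ with conditional probability at least $1/3$. By Hoeffding's inequality, $k<t/6$ has probability at most $e^{-t/18}$. A union bound over the list finishes the proof. ∎

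Fix a tree. Subspaces $U_I\subset\mathbb R^{n_I}$, for the nodes $I\ne D$, are *nested* if

$$U_I\subset H_I:=\mathbb R^{n_{o(I)}}\otimes\bigotimes_{C\in c(I)}U_C .$$

The space $H_D$ is defined by the same formula. Let $P_I$ and $\Pi_I$ be the orthogonal projectors onto $U_I$ and $H_I$, and let $\pi_I$ apply $P_I$ to the modes $I$ of a tensor. The $\pi_I$ commute.

Order the non-root nodes as $I_1,I_2,\dots$, with children before parents. Every tensor then has the orthogonal decomposition

$$\mathcal Z=\Pi_D\mathcal Z+\sum_{I\ne D}\mathcal Z_I,\qquad\mathcal Z_{I_k}=\pi_{I_1}\cdots\pi_{I_{k-1}}(\mathrm{Id}-\pi_{I_k})\mathcal Z. \tag{3.2}$$

A node that precedes $I$ is either a descendant of $I$ or disjoint from it. Hence

$$(\mathcal Z_I)^I=(\Pi_I-P_I)\,\mathcal Z^I\,\Pi_I', \tag{3.3}$$

where the orthogonal projector $\Pi_I'$ is the product of the projectors of the preceding disjoint nodes.

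The hierarchical SVD [17] chooses each $U_I\subset H_I$, in this order, as a leading left singular subspace of $\Pi_I\mathcal Z^I$ of dimension $\min(r_I,\dim H_I)$. It returns $\operatorname{trunc}_F(\mathcal Z)=\Pi_D\mathcal Z\in\mathcal M_F$. By (3.3) and the Eckart–Young theorem, $\|\mathcal Z_I\|\le e_F(\mathcal Z)$, and so

$$\|\mathcal Z-\operatorname{trunc}_F(\mathcal Z)\|\le\sqrt{2d}\;e_F(\mathcal Z). \tag{3.4}$$

**Definition 3.3 (tangent space).** Let $\mathcal A\in\mathcal M_F$. Take as nested subspaces the column spaces $U_I$ of the $\mathcal A^I$, and let $Q_I$ project onto the row space of $\mathcal A^I$. Put

$$S_D=H_D,\qquad S_I=\{\mathcal Z:\mathcal Z^I=\Pi_I\mathcal Z^IQ_I\}\quad(I\ne D),\qquad\mathbb T(\mathcal A)=\sum_IS_I .$$

The space $S_I$ consists of the tensors obtained from a minimal representation of $\mathcal A$ by replacing the core at $I$. Thus $\mathbb T(\mathcal A)$ is the usual tangent space [18], and $\dim\mathbb T(\mathcal A)\le|F|$. It depends on the tree and on $\mathcal A$, but not on the rank bounds in $F$. Replacing a core leaves either the columns or the rows of the matricization at $I$ in their old span, so tangent tensors have ranks at most $2r_I$.

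**Lemma 3.4.** *For every tensor $\mathcal Z$,*

$$\operatorname{dist}(\mathcal Z,\mathbb T(\mathcal A))\le\sum_{I\ne D}\|(\mathrm{Id}-P_I)\,\mathcal Z^I\,(\mathrm{Id}-Q_I)\| .$$

*Proof.* Use (3.2). The term $\Pi_D\mathcal Z$ lies in $S_D$. The tensor with matricization $(\mathcal Z_I)^IQ_I$ lies in $S_I$.

Since $\mathcal A^I\Pi_I'=\mathcal A^I$, the projectors $\Pi_I'$ and $Q_I$ commute. By (3.3), the remainder is

$$(\mathcal Z_I)^I(\mathrm{Id}-Q_I)=\Pi_I(\mathrm{Id}-P_I)\,\mathcal Z^I\,(\mathrm{Id}-Q_I)\,\Pi_I' .$$

Take norms and sum over $I$. ∎

## 4. Tree-oblivious approximation

Fix a budget $m$. Draw Gaussian vectors $z_j\in\mathbb R^{n_j}$ for $j=2,\dots,d$, and contract the trailing modes:

$$\mathcal T_j=\mathcal T\times_{j+1}z_{j+1}\cdots\times_dz_d,\qquad\mathcal T_d=\mathcal T .$$

The contracted modes are kept with size one, so that all $\mathcal T_j$ can be placed on the same tree. Contraction does not increase any rank. Let $\mathcal T_{j,a}$ be the slice of $\mathcal T_j$ with index $a$ in mode $j$. Then

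$$\mathcal T_{j-1}=\sum_{a=1}^{n_j}z_{j,a}\,\mathcal T_{j,a}, \tag{4.1}$$

and the slices depend only on $z_{j+1},\dots,z_d$. We use the same notation for other tensors.

**Sketch phase.** For $j=2,\dots,d$, draw a DRM $W_j$ with $m$ independent $\kappa$-admissible columns $w_{j,k}\in\mathbb R^{n_1\cdots n_{j-1}}$. The $W_j$ and $z_j$ are all independent. Store

$$\Psi_1=\mathcal T_1,\qquad\Psi_j(k,a)=\langle w_{j,k},\mathcal T_{j,a}\rangle\quad(k\le m,\ a\le n_j).$$

These are at most $m(n_1+\dots+n_d)$ numbers. They are linear in $\mathcal T$, so they can be accumulated over a stream in one pass. With Khatri–Rao DRMs each of them is an inner product of $\mathcal T$ with a rank-one tensor, which is cheap to evaluate on an update given in any TTN format.

The $\Psi_j$ are the core sketches of [5, 6] for the chain $\{1\}\subset\{1,2\}\subset\dots\subset D$, with the one-column right DRMs $z_{j+1}\otimes\dots\otimes z_d$. This chain is unrelated to the tree used in the recovery.

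**Recovery phase.** The format is supplied only now.

> **Algorithm 1 (tangent lifting).**
>
> *Input:* the sketches $\Psi_j$, the DRMs $W_j$, and a format $F$ with $|F|\le m$.
>
> 1. Set $\widehat{\mathcal T}_1=\Psi_1$.
> 2. For $j=2,\dots,d$:
>    - (a) compute a basis of $\mathbb T(\widehat{\mathcal T}_{j-1})$, and let $p\le m$ be its dimension;
>    - (b) for each $a\le n_j$, find $\mathcal Z_a\in\mathbb T(\widehat{\mathcal T}_{j-1})$ with $\langle w_{j,k},\mathcal Z_a\rangle=\Psi_j(k,a)$ for $k\le p$;
>    - (c) let $\mathcal Z$ have the slices $\mathcal Z_a$ in mode $j$, and set $\widehat{\mathcal T}_j=\operatorname{trunc}_F(\mathcal Z)$.
> 3. Return $\widehat{\mathcal T}_F=\widehat{\mathcal T}_d$.

The tensor $\widehat{\mathcal T}_{j-1}$ is independent of $W_j$. By Lemma 2.3, the systems in step (b) are almost surely nonsingular.

With Khatri–Rao DRMs no large array is formed. The tangent space is spanned by at most $m$ networks in format $F$. Their Gram matrix, and their inner products with rank-one tensors, are computed by contraction along the tree.

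The tensor $\mathcal Z$ is kept as a sum of at most $2dn$ such networks. Its truncation needs the matrices $\Pi_I\mathcal Z^I(\mathcal Z^I)^T\Pi_I$ in a basis of $H_I$. These have order at most $m$ and are obtained by contracting pairs of summands. The total cost is polynomial in $m$, counting arithmetic operations and symmetric eigendecompositions of order at most $m$. With Gaussian DRMs the cost is $N\,\mathrm{poly}(m)$, as it is for sketching a dense tensor.

**Lemma 4.1.** *Fix $\mathcal T$. Almost surely the following holds for every $j\ge2$ and every format $F$ with $\mathcal T_{j-1}\in\mathcal M_F$ and $|F|\le m$. If $\widehat{\mathcal T}_{j-1}=\mathcal T_{j-1}$, then step (b) returns $\mathcal Z_a=\mathcal T_{j,a}$ for all $a$.*

*Proof.* Fix $j$, $a$ and a set $I\subset D$. Condition on $z_{j+1},\dots,z_d$ and on all entries of $z_j$ except $z_{j,a}$. By (4.1), $\mathcal T_{j-1}^I$ is a random point of a pencil with direction $\mathcal T_{j,a}^I$. By Lemma 2.4, $\mu(\mathcal T_{j-1}^I,\mathcal T_{j,a}^I)$ is almost surely finite.

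There are finitely many $j$, $a$ and $I$, so this holds for all of them at once. By (2.2) with $\widehat A=A$ and Lemma 3.4, every slice $\mathcal T_{j,a}$ lies in $\mathbb T(\mathcal T_{j-1})$, for every tree.

These finitely many tangent spaces are independent of $W_j$. By Lemma 2.3, interpolation is almost surely unique in each one of dimension at most $m$. The solution in step (b) is therefore the slice itself. ∎

**Theorem 4.2 (exact recovery on every tree).** *Fix $\mathcal T$. With probability one, Algorithm 1 returns $\widehat{\mathcal T}_F=\mathcal T$ for every format $F$ such that $\mathcal T\in\mathcal M_F$ and $|F|\le m$. With Khatri–Rao DRMs, the sketch consists of at most $m(n_1+\dots+n_d)$ rank-one measurements, and the recovery takes time polynomial in $m$.*

*Proof.* We have $\widehat{\mathcal T}_1=\mathcal T_1$. If $\widehat{\mathcal T}_{j-1}=\mathcal T_{j-1}$, then Lemma 4.1 gives $\mathcal Z=\mathcal T_j$. This tensor lies in $\mathcal M_F$, so by (3.4) the truncation leaves it unchanged. ∎

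In this setting the ranks need not be supplied, since step (c) can keep all nonzero singular values.

**Remark 4.3 (large modes).** Suppose that $\mathcal T$ has ranks at most $r$ on some binary tree. The modes can first be compressed as in the multilinear Nyström method [4], which involves no tree. Store $M_i=\mathcal T^{\{i\}}X_i$ for Khatri–Rao DRMs $X_i$ with $r$ columns. Apply our sketch to the tensor $\mathcal C$ obtained by multiplying each mode $i$ of $\mathcal T$ by $Y_i^T$, with $Y_i\in\mathbb R^{n_i\times r}$ Gaussian.

Almost surely $M_i(Y_i^TM_i)^\dagger Y_i^T$ is the identity on the column space of $\mathcal T^{\{i\}}$, so $\mathcal C$ and the $M_i$ determine $\mathcal T$. The budget $m=2dr^3$ suffices for $\mathcal C$. The whole sketch then has at most $dnr+2d^2r^4$ entries, while the cores have up to $dnr+dr^3$.

## 5. Recovering the tree

Lemma 4.1 allows a different tree at each step. The sketch can therefore be used to search for the tree as well.

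**Theorem 5.1.** *Suppose that $\mathcal T\ne0$ has a representation with at most $m$ parameters on some unknown binary tree. From the Khatri–Rao sketch of Section 4 one can compute, with probability one and in time $3^d\,\mathrm{poly}(m)$, a representation of $\mathcal T$ with the least number of parameters among all binary trees.*

*Proof.* Suppose that $\mathcal T_{j-1}$ is known in a format with at most $m$ parameters, as is the case for $j=2$. By Lemma 4.1, steps (a) and (b) produce $\mathcal T_j$ as a short sum of networks. We can then evaluate any rank-one measurement of $\mathcal T_j$ in polynomial time.

For each $I\subset D$, draw fresh Khatri–Rao DRMs $Y$ and $X$ with $m+1$ columns. Almost surely

$$\rho_I:=\operatorname{rank}(Y^T\mathcal T_j^IX)=\min(\operatorname{rank}\mathcal T_j^I,\ m+1).$$

Let $\gamma(\{i\})$ be $\rho_{\{i\}}$ times the current size of mode $i$, and for larger sets let

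$$\gamma(I)=\min_{I=A\,\sqcup\,B}\{\gamma(A)+\gamma(B)+\rho_I\rho_A\rho_B\},$$

where $A$ and $B$ are nonempty. This recursion takes $O(3^d)$ operations.

The unknown tree shows that $\gamma(D)\le m$, because contraction increases neither ranks nor mode sizes. A minimizing tree therefore uses no capped rank, and it is optimal for $\mathcal T_j$. We rewrite $\mathcal T_j$ on this tree by applying Theorem 4.2 to a fresh sketch of $\mathcal T_j$. The step $j=d$ proves the claim. ∎

The factor $3^d$ comes only from optimizing the tree of an explicitly known tensor. For tensor trains, the corresponding ordering problem is NP-hard [19]. Any other search procedure can be substituted, provided that it finds a tree within the budget for each $\mathcal T_j$. The streaming problem then costs $d$ calls to that procedure and polynomial additional time.

## 6. Error analysis

We now let $\mathcal T$ be arbitrary. Fix a format $F$ with $|F|\le m$ and largest rank $r$. Let $\mathcal X\in\mathcal M_F$ be a best approximation, and put

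$$\mathcal E=\mathcal T-\mathcal X,\qquad\Delta_j=\|\widehat{\mathcal T}_j-\mathcal X_j\|,\qquad\mu_{j,a,I}=\mu(\mathcal X_{j-1}^I,\mathcal X_{j,a}^I).$$

The numbers $\mu_{j,a,I}$ involve only $\mathcal X$ and $z_j,\dots,z_d$. They do not depend on the computed iterates.

### 6.1. Deterministic analysis

Let $J_j$ be the interpolation operator of step (b). Let $\mathcal D_{j,a}$ be the component of $\mathcal X_{j,a}$ orthogonal to $\mathbb T(\widehat{\mathcal T}_{j-1})$.

**Lemma 6.1.** *Suppose that the systems in step (b) are nonsingular and that the $\mu_{j,a,I}$ are finite. Then $\Delta_1=\|\mathcal E_1\|$, and for $j\ge2$,*

$$\|\mathcal D_{j,a}\|\le\Delta_{j-1}\sum_{I\ne D}\mu_{j,a,I}, \tag{6.1}$$

$$\Delta_j\le(1+\sqrt{2d})\sum_{a=1}^{n_j}\Big(\|\mathcal D_{j,a}\|+\|J_j(\mathcal D_{j,a}+\mathcal E_{j,a})\|\Big). \tag{6.2}$$

*Proof.* Apply Lemma 3.4 at $\widehat{\mathcal T}_{j-1}$. Bound each term by (2.2), with $A=\mathcal X_{j-1}^I$, $B=\mathcal X_{j,a}^I$ and $\widehat A=\widehat{\mathcal T}_{j-1}^I$. This gives (6.1).

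The operator $J_j$ fixes the tangent tensor $\mathcal X_{j,a}-\mathcal D_{j,a}$, and $\mathcal Z_a=J_j(\mathcal X_{j,a}+\mathcal E_{j,a})$. Hence

$$\mathcal Z_a-\mathcal X_{j,a}=J_j(\mathcal D_{j,a}+\mathcal E_{j,a})-\mathcal D_{j,a}.$$

Since $\mathcal X_j\in\mathcal M_F$, inequality (3.4) gives $\Delta_j\le(1+\sqrt{2d})\|\mathcal Z-\mathcal X_j\|$. This proves (6.2). ∎

### 6.2. Probabilistic analysis

**Theorem 6.2 (error bound for all trees).** *Let the DRMs be $\kappa$-admissible. For each format $F$ with $|F|\le m$ and largest rank $r$,*

$$\mathbb E\,\|\mathcal T-\widehat{\mathcal T}_F\|^{1/2}\le K^d\,e_F(\mathcal T)^{1/2},\qquad K=32\,\kappa\,d^2nmr^3 .$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$ all these formats simultaneously satisfy*

$$\|\mathcal T-\widehat{\mathcal T}_F\|\le\Gamma\,e_F(\mathcal T),\qquad\Gamma=\delta^{-2}\,(256\,\kappa\,m^{12})^{2d}. \tag{6.3}$$

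*One can take $\kappa=3$ for Gaussian DRMs and $\kappa=3^d$ for Khatri–Rao DRMs.*

*Proof.* Put $M_j=\sum_a\sum_{I\ne D}\mu_{j,a,I}^{1/2}$ and $c=2dm\kappa$. Let $s_j$ be the expectation of $\Delta_j^{1/2}$ over the DRMs $W$, with all the $z_i$ fixed.

Neither $\mathbb T(\widehat{\mathcal T}_{j-1})$ nor $\mathcal D_{j,a}$ depends on $W_j$. Take square roots in (6.2), use $(1+\sqrt{2d})^{1/2}\le d$, and apply Lemma 2.3 and (6.1). We obtain

$$s_j\le c\,\big(M_j\,s_{j-1}+n\,\|\mathcal E_j\|^{1/2}\big).$$

Since $s_1=\|\mathcal E_1\|^{1/2}$, it follows that

$$s_d\le cn\sum_{i=1}^d\|\mathcal E_i\|^{1/2}\prod_{j=i+1}^d(cM_j). \tag{6.4}$$

The factors in (6.4) are dependent, so we integrate over one $z_j$ at a time. Fix $z_{j+1},\dots,z_d$. By (4.1) and Lemma 2.1, $\mathbb E_{z_j}\|\mathcal E_{j-1}\|^2=\|\mathcal E_j\|^2$.

Every linear combination of the slices of $\mathcal X_j$ lies in $\mathcal M_F$. Conditioning also on the entries of $z_j$ other than $z_{j,a}$, Lemma 2.4 gives $\mathbb E_{z_j}\,\mu_{j,a,I}^{2/3}\le16r^3$. The sum $M_j$ has at most $2dn$ terms, so (2.1) yields

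$$\mathbb E_{z_j}\big[\|\mathcal E_{j-1}\|^{1/2}\,cM_j\big]\le16\,c\,dnr^3\,\|\mathcal E_j\|^{1/2}=K\,\|\mathcal E_j\|^{1/2}. \tag{6.5}$$

In the $i$th term of (6.4), only $\mathcal E_i$ and $M_{i+1}$ depend on $z_{i+1}$. Apply (6.5) for $j=i+1,\dots,d$ in turn. This gives

$$\mathbb E\,\Delta_d^{1/2}\le cn\sum_{i=1}^dK^{d-i}\|\mathcal E\|^{1/2}\le\tfrac1{16}K^d\|\mathcal E\|^{1/2}.$$

The first claim follows from $\|\mathcal T-\widehat{\mathcal T}_F\|\le\Delta_d+\|\mathcal E\|$.

For the second, note that $K\le32\kappa m^7$. Apply Markov's inequality to each format and take a union bound using (3.1). ∎

The constant $\Gamma$ does not depend on the singular values of the tensor. Its logarithm is polynomial in $d$, which is enough when the best error decays quickly.

**Corollary 6.3.** *Fix $C,c,\alpha>0$ and $0<\varepsilon,\delta<1/2$. Suppose that on some binary tree the best error with all ranks equal to $r$ is at most $Ce^{-cr^\alpha}\|\mathcal T\|$, for every $r$. There is a Khatri–Rao sketch of size $\mathrm{poly}(d,n,\log\frac1{\varepsilon\delta})$, independent of the tree, with the following property. With probability at least $1-\delta$, given any such tree, Algorithm 1 returns in polynomial time an approximation with error at most $\varepsilon\|\mathcal T\|$.*

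*Proof.* Take $m=dnr+dr^3$. Then $\log\Gamma=O(d^2+d\log(nr)+\log\frac1\delta)$. Let $r$ be a sufficiently large constant multiple of $(d^2+d\log n+\log\frac1{\varepsilon\delta})^{1/\alpha}$. Then $\Gamma Ce^{-cr^\alpha}\le\varepsilon$, and (6.3) applies. ∎

### 6.3. Refinement

One more Gaussian sketch, again independent of the tree, removes $\Gamma$ from the first-order term. Let $0<\varepsilon\le1$ and $t=\log(2(8m^5)^d/\delta)$. Store $G\operatorname{vec}\mathcal T$, where $G$ is an independent Gaussian matrix with $\lceil24mt/\varepsilon\rceil$ rows.

Let $\widetilde{\mathcal T}_F$ minimize $\|G\operatorname{vec}(\mathcal T-\mathcal Z)\|$ over $\mathcal Z\in\mathbb T(\widehat{\mathcal T}_F)$. Its ranks are at most $2r_I$. Let $\sigma_F$ be the least nonzero singular value among the matrices $\mathcal X^I$, $I\ne D$, with $\sigma_F=\infty$ if there is none.

**Theorem 6.4.** *With probability at least $1-2\delta$, every format with $|F|\le m$ satisfies*

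$$\|\mathcal T-\widetilde{\mathcal T}_F\|\le(1+\varepsilon)\Big(e_F(\mathcal T)+\frac{8d\,\Gamma^2}{\sigma_F}\,e_F(\mathcal T)^2\Big).$$

*Proof.* By Lemma 2.5 and (3.1), except with probability $\delta$, the error is at most $(1+\varepsilon)\operatorname{dist}(\mathcal T,\mathbb T(\widehat{\mathcal T}_F))$ for all $F$. This distance is at most $e_F(\mathcal T)+\operatorname{dist}(\mathcal X,\mathbb T(\widehat{\mathcal T}_F))$.

Let $P_I$ and $Q_I$ be the projectors at $\widehat{\mathcal T}_F$, and put $\mathcal Y=\mathcal X-\widehat{\mathcal T}_F$. Since $\mathcal X^I=\mathcal X^I(\mathcal X^I)^\dagger\mathcal X^I$,

$$(\mathrm{Id}-P_I)\,\mathcal X^I\,(\mathrm{Id}-Q_I)=(\mathrm{Id}-P_I)\,\mathcal Y^I(\mathcal X^I)^\dagger\,\mathcal Y^I\,(\mathrm{Id}-Q_I).$$

The right-hand side has norm at most $\|\mathcal Y\|^2/\sigma_F$. On the event (6.3) we have $\|\mathcal Y\|\le2\Gamma e_F(\mathcal T)$. Lemma 3.4 completes the proof. ∎

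## 7. A larger sketch with quasi-optimal error

For tensors whose error decays slowly, we use a different construction. Every binary tree can be cut into about $\sqrt d$ pieces with about $\sqrt d$ modes each, and we sketch all sets of modes of that size. The proof uses the successive replacement of factors from [20, 7].

Fix a rank $r$ and $0<\varepsilon,\delta<1$. Put

$$b=\lceil\sqrt d\,\rceil,\qquad\eta=\frac{\varepsilon}{b+1},\qquad t=\log\frac{2(b+1)(2d)^{3d}}{\delta},\qquad q=\lceil24t/\eta\rceil .$$

**Sketch phase.** For every nonempty $A\subset D$ with $|A|<2b$, store $\mathcal T^AX_A$, where $X_A$ is Gaussian with $qr^b$ columns. Also store $G\operatorname{vec}\mathcal T$, where $G$ is Gaussian with $q^{b+1}r^{2b}$ rows. All these DRMs are independent. The total size is

$$s=\big(dnr\,\varepsilon^{-1}\log(2/\delta)\big)^{O(\sqrt d)} .$$

**Recovery phase.** Let $F$ be a binary tree with all non-root ranks equal to $r$. While at least $2b$ modes remain, descend from the root, always into a child with the most remaining modes. Stop at the first node with fewer than $2b$ remaining modes, and cut the edge above it.

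Each cut removes at least $b$ modes and leaves at least one. We obtain $k\le b$ connected pieces, whose modes $A_1,\dots,A_k$ partition $D$ and satisfy $1\le|A_i|<2b$. If $h_i$ cut edges touch the $i$th piece, then $h_i\le b$ and $\sum_ih_i\le2b$.

Let $V_i$ be the span of the first $qr^{h_i}$ columns of $\mathcal T^{A_i}X_{A_i}$. Let $\mathcal S$ minimize $\|G\operatorname{vec}(\mathcal T-\mathcal Z)\|$ over $\mathcal Z\in V_1\otimes\dots\otimes V_k$. Return $\operatorname{trunc}_F(\mathcal S)$. The cost is $N\,\mathrm{poly}(s)$.

**Theorem 7.1.** *Fix $\mathcal T$. With probability at least $1-\delta$, for all binary trees simultaneously,*

$$\|\mathcal T-\mathcal S\|\le(1+\varepsilon)\,e_F(\mathcal T),\qquad\|\mathcal T-\operatorname{trunc}_F(\mathcal S)\|\le\big(1+\varepsilon+(2+\varepsilon)\sqrt{2d}\,\big)\,e_F(\mathcal T).$$

*Proof.* Fix the tree, and let $\mathcal X^{(0)}\in\mathcal M_F$ be a best approximation. Its matricization at $A_i$ has rank at most $r^{h_i}$, because $h_i$ bonds separate that piece from the rest of the network.

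For $i=1,\dots,k$ we define $\mathcal X^{(i)}$ from $\mathcal X^{(i-1)}$. Let $U$ be an orthonormal basis of the row space of $(\mathcal X^{(i-1)})^{A_i}$, and let $X$ consist of the first $qr^{h_i}$ columns of $X_{A_i}$. Set

$$(\mathcal X^{(i)})^{A_i}=\mathcal T^{A_i}X\,(U^TX)^\dagger U^T .$$

The columns of this matrix lie in $V_i$. Its rows lie in the old row space, so $\mathcal X^{(i)}$ arises from $\mathcal X^{(i-1)}$ by a linear map on the modes $A_i$ alone. The column spaces at the other $A_l$ therefore do not grow. In particular, $U$ always has at most $r^{h_i}$ columns, and $\mathcal X^{(k)}\in V_1\otimes\dots\otimes V_k$.

The matrix $U$ is independent of $X_{A_i}$. Lemma 2.5, applied to the transpose, shows that except with probability $2e^{-t}$,

$$\|\mathcal T-\mathcal X^{(i)}\|^2\le(1+\eta)\,\|\mathcal T^{A_i}(\mathrm{Id}-UU^T)\|^2\le(1+\eta)\,\|\mathcal T-\mathcal X^{(i-1)}\|^2 .$$

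The space $V_1\otimes\dots\otimes V_k$ has dimension at most $q^br^{2b}$ and is independent of $G$. One more application of Lemma 2.5 gives

$$\|\mathcal T-\mathcal S\|^2\le(1+\eta)^{b+1}e_F(\mathcal T)^2\le(1+\varepsilon)^2e_F(\mathcal T)^2 .$$

By the choice of $t$, a union bound covers these at most $b+1$ events for all trees. The second inequality follows from (3.4) and $e_F(\mathcal S)\le(2+\varepsilon)e_F(\mathcal T)$. ∎

If $n$, $r$, $1/\varepsilon$ and $\log(1/\delta)$ are polynomial in $d$, this sketch has size $N^{o(1)}$, and the recovery for each tree takes time $N^{1+o(1)}$.

## 8. Conclusions

A streaming algorithm for tree tensor networks does not need the tree in advance. Polynomially many rank-one measurements allow polynomial-time recovery on every tree on which the tensor is compressible, and they suffice to find the best binary tree. The same sketch covers a tensor ring of rank $r$ whose cyclic order is revealed after the stream, since such a ring is a tensor train of rank $r^2$ in that order. The output is then in tensor-train form.

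For general tensors, tangent lifting satisfies a relative error bound on all trees at once, and the accuracy of the hierarchical SVD is available, up to a constant factor, at subexponential size. Our results are theoretical, and we have neither optimized the constants nor tested the algorithms numerically.

Two questions remain. The first is whether the factor $2^{O(d^2)}$ for Khatri–Rao DRMs can be reduced to a single exponential. Lower bounds for related problems [21] suggest that rank-one measurements cannot avoid some exponential loss. The second is whether a sketch that ignores the tree can have polynomial size, an efficient recovery and a polynomial error constant at the same time.

## References

1. J. Ballani and L. Grasedyck, *Tree adaptive approximation in the hierarchical tensor format*, SIAM J. Sci. Comput. 36 (2014).
2. O. I. Cohen, *Learning the topology of tree tensor networks with optimal copy complexity*, arXiv:2611.38807.
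3. Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392.
4. A. Bucci and L. Robol, *A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format*, SIAM J. Matrix Anal. Appl. 45 (2024).
5. D. Kressner, B. Vandereycken and R. Voorhaar, *Streaming tensor train approximation*, SIAM J. Sci. Comput. 45 (2023).
6. A. Bucci and G. Verzella, *Randomized algorithms for streaming low-rank approximation in tree tensor network format*, arXiv preprint, December 2024.
7. A. V. Mahankali, D. P. Woodruff and Z. Zhang, *Near-linear time and fixed-parameter tractable algorithms for tensor decompositions*, arXiv:2207.07417.
8. C. Haselby, M. A. Iwen, D. Needell, E. Rebrova and W. Swartworth, *Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements*, arXiv:2308.13709.
9. P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009.
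10. A. Bucci, S. Güttel and J. W. Pearson, *Fast matrix-vector products in tensor-train format via structured sketching*, arXiv:2610.23451.
11. H. Rauhut, R. Schneider and Ž. Stojanac, *Low rank tensor recovery via iterative hard thresholding*, Linear Algebra Appl. 523 (2017).
12. R. Gurjar, A. Korwar, N. Saxena and T. Thierauf, *Deterministic identity testing for sum of read-once oblivious arithmetic branching programs*, Comput. Complexity 26 (2017).
13. R. Zippel, *Probabilistic algorithms for sparse polynomials*, EUROSAM 1979.
14. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962).
15. T. Sarlós, *Improved approximation algorithms for large matrices via random projections*, FOCS 2006.
16. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, vol. 1, 2001.
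17. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).
18. A. Uschmajew and B. Vandereycken, *The geometry of algorithms using hierarchical tensors*, Linear Algebra Appl. 439 (2013).
19. V. Bhargava, P. Dutta, S. Ghosh and A. Tengse, *The complexity of order-finding for ROABPs*, arXiv preprint, 2024.
20. Z. Song, D. P. Woodruff and P. Zhong, *Relative error tensor low rank approximation*, SODA 2019.
21. R. A. Meyer, W. Swartworth and D. P. Woodruff, *Understanding the Kronecker matrix-vector complexity of linear algebra*, arXiv:2502.08029.
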